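\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Tail $\sigma$-field and loss of memory of convolution-based Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the tail $\sigma$-field of a random walk $(Y_t)$, started with finite variance, whose increment is linked to the current level by a fixed copula. For log-concave increments and any copula with a positive $C^1$ density on the closed unit square, the tail $\sigma$-field is generated by the single variable $\lim Y_t/t$. The same is true for gaussian, Gumbel and positively dependent Clayton copulas if the increments also have full support. In all these cases the process obeys a zero--one law if and only if the increment is negatively expectation dependent on the level, in the weak sense.
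\end{abstract}

\section{Introduction}

In this paper we determine what a random walk with dependent increments remembers in the long run. The model is $Y_t=Y_{t-1}+\xi_t$, where the increments have a common distribution $H$ and the pairs $(Y_{t-1},\xi_t)$ have a common copula $C$. Such a process need not be $\beta$-mixing, but this can happen for two very different reasons. The ordinary random walk is not mixing, and yet every event in its tail $\sigma$-field has probability zero or one (Hewitt and Savage, 1955), so that each shock is eventually forgotten. Under positive dependence, instead, a shock may alter the whole future. The object that separates these situations, and that measures the permanent part of a shock, is the tail $\sigma$-field.

The description of Markov processes by copulas goes back to Darsow et al. (1992). Mixing properties of the stationary models are studied by Chen and Fan (2006), Chen et al. (2009), Beare (2010) and Longla and Peligrad (2012). The convolution-based model is due to Cherubini et al. (2011, 2016), and Gobbi (2016) explores it by simulation. Gobbi and Mulinacci (2017), whose paper is our starting point, give a sufficient condition for the $\beta$-mixing of a non-stationary Markov process. They verify it when $C$ and $H$ are gaussian and the correlation is negative, and they leave aside the cases in which the variance diverges. Processes driven by their own rank also appear as limits of particle systems. In continuous time, Jourdain and Reygner (2013) prove convergence to equilibrium for diffusions, and Stolyar (2020) constructs attracting travelling waves for jump processes. Both papers assume a strict form of mean reversion for these results.

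Here we impose no sign on the dependence, and no equilibrium is required. Suppose that $Y_0$ has finite variance, that $H$ has a log-concave density, and that $C$ has a positive $C^1$ density on $[0,1]^2$. We prove that every tail event is, up to a null set, an event about the asymptotic drift $V=\lim Y_t/t$. The conclusion extends to the gaussian, Gumbel and positively dependent Clayton copulas when $H$ also has full support. Let $U$ denote the rank of the level in its own distribution and $\xi$ the next increment. Under the same assumptions, the process forgets its past if and only if
\begin{equation}\label{ned}
\E[\xi\mid U\le u]\ \ge\ \E[\xi]\qquad\text{for all }u\in(0,1),
\end{equation}
which is negative expectation dependence in the sense of Wright (1987). We also obtain the limit of the $\beta$-coefficient between a fixed past and the remote future, the exact range over which the rank keeps moving, and a stability theorem for the marginal distributions.

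The existence and the law of $V$ are a preliminary step. They come from a contraction argument in the spirit of Pazy (1971) and Jourdain and Reygner (2013), followed by a standard stochastic approximation argument. We then show that paths with different tail behaviour eventually stop crossing, an idea familiar from one-dimensional diffusions (for their tail $\sigma$-fields see R\"osler, 1979). The main difficulty comes last. Two groups of paths may have the same drift while neither is pulled towards the other, as happens when (\ref{ned}) holds with equality at some levels. These levels can form an arbitrary closed set. We show that such groups never separate for good, by comparing the process with a time average of its own quantile functions.

The paper has three further sections. Section \ref{general} states and proves the general theorem. Section \ref{consequences} applies it to specific copulas and derives the mixing and stability properties. Section \ref{conclusion} concludes.

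\section{Convolution-based Markov processes and their tail $\sigma$-field}\label{general}

Let $C$ be a copula with density $c$ and let $H$ be a distribution function with density $h$. We denote by $(U,\xi)$ a vector with density
$$g(u,z)=c(u,H(z))\,h(z).$$
Thus $U$ is uniform on $(0,1)$, $\xi$ has distribution $H$, and their copula is $C$. We write $F_t$ and $Q_t$ for the distribution function and the left-continuous quantile function of $Y_t$. The norm and the scalar product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

The process starts from $Y_0=Q_0(U_0)$, where $U_0$ is uniform and $Q_0\in L^2(0,1)$. The usual choice is $Y_0=0$. Given the history $\mathcal G_t$ up to time $t$, the increment $\xi_{t+1}$ has density $g(U_t,\cdot)$, and
$$Y_{t+1}=Y_t+\xi_{t+1},\qquad U_{t+1}=F_{t+1}(Y_{t+1}).$$
For $t\ge1$ the variable $Y_t$ has a density $f_t$. Hence every \emph{rank} $U_t$ is uniform, $Y_t=Q_t(U_t)$ a.s., and $(U_t,\xi_{t+1})$ is distributed as $(U,\xi)$. Both $(Y_t)$ and $(U_t)$ are Markov processes. We put $\mathcal F_s^t=\sigma(Y_j,\,s\le j\le t)$ and $\mathcal T=\bigcap_t\mathcal F_t^\infty$.

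Throughout the paper the increments satisfy the following condition.
\begin{itemize}
\item[(H)] The density $h$ is bounded and $h\ge\kappa_0\min(H,1-H)$ for some $\kappa_0>0$.
\end{itemize}
It implies that the tails of $H$ are at most exponential. Every log-concave density satisfies it, because $h\circ H^{-1}$ is then positive and concave on $(0,1)$.

Let
$$b(u)=\E[\xi\mid U=u],\qquad B(u)=\int_0^u b,\qquad v=\check B',$$
where $\check B$ is the greatest convex minorant of $B$ on $[0,1]$. The function $v$ is the projection of $b$ on the cone of nondecreasing functions of $L^2(0,1)$ (see Natile and Savar\'e, 2009). That is, for every $q$ in this cone,
\begin{equation}\label{proj}
\langle q,v-b\rangle\ \ge\ 0\ =\ \langle v,v-b\rangle .
\end{equation}
A \emph{flat} is a maximal open interval on which $v$ is constant, and the constant is its \emph{speed}. Outside the flats we have $B=\check B$.

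We say that $C$ is \emph{regular} on a compact interval $J$ if, on $J\times(0,1)$, the functions $c$ and $\partial_uc$ are continuous and bounded, $c$ is positive, and for some constant $K_J$
\begin{equation}\label{reg}
c(u,w')\le K_J\,c(u,w)\qquad\text{whenever $w$ lies between $w'$ and $1/2$.}
\end{equation}
We consider two alternative conditions.
\begin{itemize}
\item[(C1)] The functions $c$ and $\partial_uc$ are continuous on $[0,1]^2$ and $c_0=\min c>0$.
\item[(C2)] The copula is regular on every compact subinterval of $(0,1)$, $h>0$ on $\R$, and $B>\check B$ at every point of every flat.
\end{itemize}
Condition (C1) places no restriction on the set where $B=\check B$. Condition (C2) allows unbounded densities. We call \emph{admissible} the compact subintervals of $[0,1]$ under (C1), and those of $(0,1)$ under (C2). In both cases $C$ is regular on the admissible intervals and $b\in C^1(0,1)$.

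\begin{theorem}\label{main}
Assume \textup{(H)}, $\E[Y_0^2]<\infty$, and either \textup{(C1)} or \textup{(C2)}. Then $Y_t/t$ converges a.s. to a variable $V$ distributed as $v(U)$, and
$$\mathcal T=\sigma(V)\qquad\text{up to null sets.}$$
\end{theorem}

The rest of the section is the proof, and these assumptions remain in force. Adding constants to $Y_0$ and to $\xi$ changes neither the ranks nor $\mathcal T$. We may therefore suppose that $\E[Y_0]=0$ and $H(0)=1/2$.

\subsection{The asymptotic drift}

We use two classical facts. Let $X$ have quantile function $Q\in L^2(0,1)$. If $U'$ is uniform and $\varphi\in L^2(0,1)$ is nondecreasing, the Hardy--Littlewood inequality gives
\begin{equation}\label{hl}
\E[\varphi(U')X]\le\langle\varphi,Q\rangle .
\end{equation}
Moreover (Rockafellar and Uryasev, 2002)
\begin{equation}\label{ru}
\int_u^1Q=\min_{y\in\R}\big\{(1-u)y+\E(X-y)^+\big\},
\end{equation}
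and the minimum is attained at $y=Q(u)$.

For nondecreasing $q\in L^2(0,1)$, let $Tq$ be the quantile function of $q(U)+\xi$. This is the $C$-convolution written for quantiles, and $Q_{t+1}=TQ_t$. By (\ref{hl}), the $L^2$ distance between two quantile functions is at most the $L^2$ distance between any two variables having those laws. In particular $T$ is $1$-Lipschitz. By (\ref{ru}), the map $q\mapsto\int_u^1Tq$ is convex. We define
$$S_t(u)=\int_u^1(Q_t-tv).$$

\begin{lemma}\label{spread}
We have $S_t\ge0$ for all $t\ge0$. There is a constant $K$ such that, for $n\ge1$,
\begin{equation}\label{l2}
\|Q_n-nv\|^2+2\sum_{t<n}\langle Q_t,v-b\rangle\le Kn .
\end{equation}
In particular $S_n\le\sqrt{Kn}$.
\end{lemma}

\begin{proof}
By (\ref{hl}), $\int_u^1Q_{t+1}\ge\E[Y_{t+1};U_t>u]=\int_u^1(Q_t+b)$, with equality at $u=0$. Since $\int_0^uQ_0\le0$, it follows that $\int_0^uQ_t\le tB(u)$. The left side is convex in $u$, so $S_t(u)=t\check B(u)-\int_0^uQ_t\ge0$. Next, using (\ref{proj}),
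$$\begin{aligned}
\|Q_{t+1}-(t+1)v\|^2&\le\E\big(Q_t(U)+\xi-(t+1)v(U)\big)^2\\
&=\|Q_t-tv\|^2-2\langle Q_t,v-b\rangle+\E(\xi-v(U))^2 .
\end{aligned}$$
Summing over $t$ gives (\ref{l2}), in which all terms are nonnegative.
\end{proof}

\begin{proposition}\label{drift}
The sequence $Y_t/t$ converges a.s. to a variable $V$ distributed as $v(U)$. Let $\underline U$ and $\overline U$ be the lengths of the intervals $\{u:v(u)<V\}$ and $\{u:v(u)\le V\}$. Then, a.s.,
\begin{equation}\label{range}
\underline U\le\liminf U_t\le\limsup U_t\le\overline U .
\end{equation}
\end{proposition}

\begin{proof}
At a point of $(0,1)$ outside the flats, the convex function $\check B$ touches the $C^1$ function $B$ from below. So $\check B$ is differentiable there and $v=b$. In particular $v$ is continuous on $(0,1)$.

If a flat has both endpoints in $(0,1)$, then $b$ equals its speed at both of them, so the flat contains a zero of $b'$. Distinct flats are disjoint. Hence a limit of distinct speeds is either $v(0+)$, or $v(1-)$, or a critical value of $b$. By Sard's theorem the closure of the set of speeds is Lebesgue null. Every open interval therefore contains an interval $[a,a']$, with rational endpoints, that contains no speed.

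For such an interval, take a nondecreasing $\psi\in C^2(\R)$ equal to $0$ up to $a$ and to $1$ from $a'$ on. Then $\psi'(v)(b-v)=0$ on $(0,1)$. Put $X_t=Y_t/t$, so that $X_{t+1}-X_t=(\xi_{t+1}-X_t)/(t+1)$. With $b$ and $v$ evaluated at $U_t$,
$$\psi'(X_t)(b-X_t)=\big(\psi'(X_t)-\psi'(v)\big)(b-v)+\psi'(X_t)(v-X_t).$$
By (\ref{l2}) this variable has $L^1$ norm $O(t^{-1/2})$. Taylor's formula gives
$$\E\,\big|\E[\psi(X_{t+1})-\psi(X_t)\mid\mathcal G_t]\big|=O(t^{-3/2}).$$
So $\psi(X_t)$ is the sum of an $L^1$-bounded martingale and an absolutely convergent series, and it converges a.s. Consequently $X_t$ crosses each $[a,a']$ finitely often and converges in $[-\infty,\infty]$. By (\ref{l2}) the limit is distributed as $v(U)$.

Finally, (\ref{l2}) and monotonicity give $Q_t(u)/t\to v(u)$ for every $u\in(0,1)$. If $v(u)<V$, then $Y_t>Q_t(u)$ and $U_t\ge u$ for large $t$. The case $v(u)>V$ is symmetric, and (\ref{range}) follows.
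\end{proof}

The atoms of $V$ are the speeds. If $V$ is a speed, then $(\underline U,\overline U)$ is the corresponding flat. On the event $\Omega_c$ that $V$ is not a speed, $U_t$ converges a.s. to a point of $(0,1)$.

\subsection{Tail events and the order of the paths}

We now work on the space of paths $\omega=(Y_t)$. We write $\omega\prec\omega'$ if $Y_t(\omega)<Y_t(\omega')$ for all large $t$. For $t\ge1$, let $\Prob_{t,x}$ be the law of the chain that starts from $x$ at time $t$ and moves with the transition densities $g(F_j(y),y'-y)$, $j\ge t$. Given $A\in\mathcal T$, put
$$p_t(x)=\Prob_{t,x}(A).$$
Then $p_t(Y_t)$ is a martingale, and it converges a.s. to $\one_A$. Let $I_t$ be the closed segment with endpoints $Y_t$ and $Y_{t+1}$.

\begin{lemma}\label{local}
Let $J$ be admissible. The following statements hold uniformly over $t\ge1$ and over $x$ with $F_t(x)\in J$.
\begin{itemize}
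\item[(i)] For each $\eta>0$ there is $r>0$ such that $|p_t(x)-p_t(x')|\le\eta$ whenever $|x-x'|\le r$.
\item[(ii)] For each $r>0$ there is $\kappa\in(0,1)$ such that, for every closed $D\subset\R$,
$$\Prob_{t,x}\big(I_t\cap D\ne\emptyset,\ \operatorname{dist}(Y_{t+1},D)\le r\big)\ \ge\ \kappa\,\Prob_{t,x}(I_t\cap D\ne\emptyset).$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) The functions $F_t$, $t\ge1$, are uniformly equicontinuous, because
$$F_t(x+r)-F_t(x)\le\int_0^1\sup_y\int_y^{y+r}g(u,z)\,dz\,du$$
and the right side tends to $0$ with $r$. By the Markov property, $|p_t(x)-p_t(x')|$ is at most the $L^1(\R)$ distance between $g(F_t(x),\cdot-x)$ and $g(F_t(x'),\cdot-x')$. The claim follows since $(u,a)\mapsto g(u,\cdot-a)$ is continuous with values in $L^1(\R)$.

(ii) For $u\in J$ and $z\ge0$ we have $H(z)\ge1/2$. So (\ref{reg}) and (H) give
$$\Prob(\xi>z\mid U=u)=\int_{H(z)}^1c(u,w)\,dw\le\frac{K_J}{\kappa_0}\,g(u,z).$$
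Hence, with $\kappa=1-e^{-r\kappa_0/K_J}$,
$$\Prob(z\le\xi\le z+r\mid U=u)\ge\kappa\,\Prob(\xi\ge z\mid U=u).$$
The same holds for $-\xi$. Apply these two bounds with $z$ equal to the distance from $x$ to $D$ on the right and on the left, respectively.
\end{proof}

Let $\Omega_0$ be the event that the ranks eventually remain in some admissible interval. It contains $\Omega_c$ a.s., and under (C1) it is the whole space.

\begin{lemma}\label{layers}
Let $A\in\mathcal T$.
\begin{itemize}
\item[(i)] Almost surely on $\Omega_0$, $\ \sup_{x\in I_t}|p_{t+1}(x)-\one_A|\to0$.
\item[(ii)] For each $\varepsilon>0$ there are disjoint events $G_1,\dots,G_m\subset\Omega_0$, of total probability at least $\Prob(\Omega_0)-\varepsilon$, with the following properties. Each $G_i$ is contained in $A$ or in $A^c$, and $\omega\prec\omega'$ whenever $\omega\in G_i$, $\omega'\in G_j$ and $i<j$.
\end{itemize}
\end{lemma}

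\begin{proof}
(i) Fix an admissible $J$ and $\eta>0$. There is an admissible $J'$ such that $F_{t+1}(I_t)\subset J'$ whenever $U_t,U_{t+1}\in J$. This is trivial under (C1). Under (C2), if $J\subset[a,1-a]$ with $a>0$, it follows from
$$0<\Prob(U\le a,\ \xi\le0)\le F_{t+1}(Y_t)\le1-\Prob(U>1-a,\ \xi>0)<1 .$$
Let $D_t=\{x:F_{t+1}(x)\in J',\ p_{t+1}(x)\ge2\eta\}$. By both parts of Lemma \ref{local} there is $\kappa>0$ such that
$$\kappa\,\Prob(U_t\in J,\ I_t\cap D_t\ne\emptyset\mid\mathcal G_t)\le\Prob(p_{t+1}(Y_{t+1})\ge\eta\mid\mathcal G_t).$$
On $A^c$ the events on the right occur finitely often a.s. By L\'evy's conditional Borel--Cantelli lemma, used in both directions, so do the events on the left. Letting $\eta$ and $J$ run through countable families proves (i) on $A^c$. Exchanging $A$ and $A^c$ completes the proof.

(ii) Let $G$ be the set of paths in $\Omega_0$ such that $|Y_s|\le R$ and the supremum in (i) is at most $1/3$ for all $t\ge s-1$. For suitable $s$ and $R$ we have $\Prob(G)\ge\Prob(\Omega_0)-\varepsilon$. A path of $G\cap A$ and a path of $G\cap A^c$ have disjoint segments $I_t$ for every $t\ge s$. They therefore keep forever the order that they have at time $s$.

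Their positions at time $s$ lie in the disjoint compact sets $\{p_s\ge2/3\}\cap[-R,R]$ and $\{p_s\le1/3\}\cap[-R,R]$. So we can cut $[-R,R]$ into finitely many consecutive intervals that split $G$, according to the value of $Y_s$, into nonempty sets $G_1,\dots,G_m$ lying alternately in $A$ and in $A^c$. Consecutive sets are ordered by $\prec$, and $\prec$ is transitive.
\end{proof}

\subsection{Cuts}

In this subsection and the next we assume (C1). A level $u_*\in(0,1)$ is a \emph{cut} if there is $A\in\mathcal T$ with $\Prob(A^c)=u_*$ such that
$$\liminf U_t\ge u_*\ \text{ a.s. on }A,\qquad\limsup U_t\le u_*\ \text{ a.s. on }A^c .$$
We say that an event \emph{splits} $\{V=\lambda\}$ if both it and its complement meet $\{V=\lambda\}$ with positive probability.

\begin{lemma}\label{makecut}
If a tail event splits $\{V=\lambda\}$, then the flat with speed $\lambda$ contains a cut.
\end{lemma}

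\begin{proof}
Let $W(\omega)=\Prob\{\omega'':\omega''\prec\omega\}$. This variable is $\mathcal T$-measurable, and $\omega\prec\omega'$ implies $W(\omega)\le W(\omega')$. By Lemma \ref{layers}(ii) there are $G,G'\subset\{V=\lambda\}$ of positive probability such that $\omega\prec\omega'$ for all $\omega\in G$ and $\omega'\in G'$. For such paths
$$W(\omega')\ge W(\omega)+\Prob\{\omega''\in G:\omega''\not\prec\omega\}.$$
Since $\prec$ is asymmetric, the integral of the last term over $\omega\in G$ is at least $\Prob(G)^2/2$. So $W$ is not a.s. constant on $\{V=\lambda\}$, and some event $A=\{W>a\}$ splits $\{V=\lambda\}$.

Now $V(\omega)<V(\omega')$ implies $\omega\prec\omega'$. Hence $\{V<\lambda\}\subset A^c$ and $\{V>\lambda\}\subset A$. It follows that $u_*=\Prob(A^c)$ lies strictly between $\Prob(V<\lambda)$ and $\Prob(V\le\lambda)$, that is, in the flat.

By Lemma \ref{layers}(ii) applied to $A$, almost every pair $(\omega,\omega')\in A^c\times A$ is ordered by $\prec$. The monotonicity of $W$ forces $\omega\prec\omega'$. Since $U_t(\omega')=\Prob\{\omega:Y_t(\omega)\le Y_t(\omega')\}$, Fatou's lemma gives $\liminf U_t\ge u_*$ a.s. on $A$. In the same way $\liminf(1-U_t)\ge1-u_*$ a.s. on $A^c$.
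\end{proof}

Let $\Pi_t$ be the transition operator of the ranks,
$$\Pi_t\varphi(u)=\int\varphi\big(F_{t+1}(Q_t(u)+z)\big)\,g(u,z)\,dz .$$
In general it does not preserve monotonicity. The next lemma shows that it does so near a cut.

\begin{lemma}\label{cut}
Let $u_*$ be a cut and put $u_\pm=u_*\pm\delta$. For all sufficiently small $\delta>0$ the following hold.
\begin{itemize}
\item[(i)] The number $N$ of passages of $(U_t)$ from $[0,u_-]$ to $[u_+,1]$ has finite expectation.
\item[(ii)] For all large $t$, the function $\Pi_t\varphi$ is nondecreasing on $[u_-,u_+]$ for every bounded nondecreasing $\varphi$ on $[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be the event in the definition of the cut.

(i) Call step $t$ \emph{high} if $I_t$ meets $\{p_{t+1}\ge1/2\}$. By Lemma \ref{local} there is $\kappa_1\in(0,1)$ such that, given the past and given that a step is high, it ends in $\{p_{t+1}\ge1/4\}$ with probability at least $\kappa_1$. Stopping the martingale at the end of the first high step gives
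\begin{equation}\label{high}
\Prob_{t,x}(\text{some step is high})\le4p_t(x)/\kappa_1 .
\end{equation}
Put $\eta=\kappa_1/16$ and call step $t$ \emph{low} if $I_t$ meets $\{p_{t+1}\le\eta\}$. By Lemma \ref{local} again, the first low step ends in $\{p_{t+1}\le2\eta\}$ with conditional probability at least some $\kappa_2>0$. From there, by (\ref{high}), no later step is high with probability at least $1/2$. So, for all $t\ge1$ and $x$,
\begin{equation}\label{lowhigh}
\Prob_{t,x}(\text{there is a low step and, strictly later, a high step})\le1-\kappa_2/2 .
\end{equation}

We claim that every passage starting after a suitable deterministic time $s$ contains a low step and a high step. Let $G$ be the set of paths in $A^c$ such that, for all $t\ge s$, $U_t\le u_*+\delta/2$ and $p_{t+1}\le\eta$ on $I_t$. By Lemma \ref{layers}(i), $\Prob(G)\ge u_*-\delta/2$ for large $s$. The numbers $y_t=\sup_{\omega\in G}Y_t(\omega)$, $t\ge s$, then satisfy $|F_t(y_t)-u_*|\le\delta/2$.

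Each point strictly between $y_t$ and $y_{t+1}$ belongs to $I_t(\omega)$ for some $\omega\in G$, and $y_{t+1}$ is a limit of values $Y_{t+1}(\omega)$ with $\omega\in G$. By continuity, $p_{t+1}\le\eta$ on the closed segment with endpoints $y_t$ and $y_{t+1}$. A passage begins below the sequence $(y_t)$ and ends above it. At one of its steps $I_t$ must therefore meet this segment, and that step is low. The symmetric construction in $A$ gives a high step, which proves the claim.

Thus two successive passages after time $s$ produce the event in (\ref{lowhigh}). By the strong Markov property, the probability of at least $2j$ such passages is at most $(1-\kappa_2/2)^j$. This proves (i).

(ii) We have $f_t\le\sup g$ and $f_{t+1}(y)=\int f_t(x)\,g(F_t(x),y-x)\,dx$. Also $\int\sup_u|g(u,z+a)-g(u,z)|\,dz\to0$ as $a\to0$. Hence the densities $f_t$, $t\ge2$, are uniformly equicontinuous. Fix $\varepsilon>0$ with $\varepsilon\sup|\partial_uc|\le c_0\kappa_0$. Choose $r>0$ so that, over a distance $r$, each $f_t$ varies by at most $\varepsilon/2$ and each $p_t$ by at most $1/4$. Let $\delta\le\varepsilon r/4$.

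Supp that $F_t(x)\in[u_-,u_+]$ and $f_t(x)>\varepsilon$. Then $F_t([x-r,x+r])\supset[u_-,u_+]$, so $p_t\circ Q_t$ oscillates by at most $1/2$ on $(u_-,u_+)$. However, both $p_t(Y_t)$ and $\one_{\{U_t>u_*\}}$ converge to $\one_A$ in probability. Thus $p_t\circ Q_t\to\one_{(u_*,1)}$ in $L^1(0,1)$, and our supposition is impossible for large $t$.

So $f_t\le\varepsilon$ on the interval $\{x:u_-\le F_t(x)\le u_+\}$ for large $t$. Since $\int_0^1\partial_uc(u,w)\,dw=0$, we have $|\partial_u^2C(u,w)|\le\sup|\partial_uc|\,\min(w,1-w)$. Fix $y$ and put $z=y-x$. The Lipschitz function
$$x\mapsto\Prob_{t,x}(Y_{t+1}\le y)=\partial_uC\big(F_t(x),H(z)\big)$$
has, a.e. on that interval, a derivative not exceeding
$$\varepsilon\sup|\partial_uc|\,\min\big(H(z),1-H(z)\big)-c_0h(z)\ \le\ 0 .$$
The law of $Y_{t+1}$ is therefore stochastically increasing in $x$ there, which gives (ii).
\end{proof}

\subsection{Absence of cuts in a flat}

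The next result is the core of the proof. We show that a cut in a flat would make $S_t$ grow faster than Lemma \ref{spread} allows.

\begin{proposition}\label{nocut}
Under \textup{(C1)}, no flat contains a cut.
\end{proposition}

\begin{proof}
Suppose that a flat contains a cut $u_*$. The conclusions of Lemma \ref{cut} concern only the ranks, and Lemma \ref{spread} does not use the normalization $H(0)=1/2$. We may thus shift $\xi$ again and assume instead that the flat has speed $0$. Choose $d>0$ such that $[u_*-2d,u_*+2d]$ lies in the flat. Fix $\delta\le d/400$ for which Lemma \ref{cut} holds, and put
$$\ell_n=\max_{0\le t\le n}S_t(u_*),\qquad M_n=2\ell_n/d,\qquad\mu=\int_{u_*}^1v .$$
On the flat, $S_t$ is nonnegative and concave, with slope $-Q_t$. Consequently, for $|u-u_*|\le d$ and $t\le n$,
\begin{equation}\label{concave}
\int_u^1Q_t=t\mu+S_t(u),\qquad\tfrac12S_t(u_*)\le S_t(u)\le2\ell_n,\qquad|Q_t(u)|\le M_n .
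\end{equation}

\emph{Step 1.} We show that $\ell_n\to\infty$ and that, for some constant $K_1$,
\begin{equation}\label{tails}
n\,\E(|\xi|-2M_n)^+\le K_1\qquad\text{for all }n .
\end{equation}
The integral of $b$ over the flat is zero, so $\Prob(\xi>a)>0$ for some $a>0$. Suppose that $M_n\le M$ for all $n$, and take an integer $j>2M/a$. If $U_t\in[u_*-d,u_-]$ and the next $j$ increments exceed $a$, then $U_{t+j}\ge u_+$ by (\ref{concave}). For every $t$ this event has probability at least $\frac d2\,(c_0\Prob(\xi>a))^j$, which contradicts $\E[N]<\infty$. Hence $\ell_n\to\infty$.

Similarly, let $t<n$. If $U_t\in[u_*-d,u_-]$ and $\xi_{t+1}>2M_n$, step $t$ is an upward passage. If $U_t\in[u_+,u_*+d]$ and $\xi_{t+1}<-2M_n$, it is a downward passage. Therefore
$$n\,\frac d2\,c_0\,\Prob(|\xi|>2M_n)\le2\,\E[N]+1 .$$
By (H), $\E(|\xi|-x)^+\le\Prob(|\xi|>x)/\kappa_0$ for large $x$, and (\ref{tails}) follows.

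\emph{Step 2.} We construct monotone weights that are almost a martingale. Let $\varphi_t(u)$ be the probability that the rank chain, started from $u$ at time $t$, enters $[u_+,1]$ without having entered $[0,u_-]$. Thus $\varphi_t=0$ on $[0,u_-]$ and $\varphi_t=1$ on $[u_+,1]$. It is the limit as $L\to\infty$ of the functions defined by
$$\varphi^L_L=\one_{[u_+,1]},\qquad\varphi_t^L=\one_{[u_+,1]}+\one_{(u_-,u_+)}\,\Pi_t\varphi_{t+1}^L .$$
By Lemma \ref{cut}(ii) and backward induction, $\varphi_t$ is nondecreasing for large $t$. So it is a.e. equal to a mixture of the functions $\one_{(u,1)}$, $u\in[u_-,u_+]$.

Put $r_t=\Pi_t\varphi_{t+1}-\varphi_t$. Then $r_t\ge0$ on $(0,u_-]$, $r_t=0$ on $(u_-,u_+)$, and $r_t\le0$ on $[u_+,1)$. The integral $\int r_t^+$ is the probability that a passage makes its last visit to $[0,u_-]$ at time $t$. Hence $\sum_t\int r_t^+\le\E[N]$. The ranks are uniform, so $\int r_t=\int\varphi_{t+1}-\int\varphi_t$, and therefore $\sum_t\int|r_t|\le2\,\E[N]+1$. We fix $s$ such that $\varphi_t$ is nondecreasing for $t\ge s$ and
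\begin{equation}\label{small}
\sum_{t\ge s}\int_0^1|r_t|\le d/800 .
\end{equation}

\emph{Step 3.} We construct a bounded profile that $T$ spreads slowly. Fix $n\ge1$. Let $Q_t^\flat$ be $Q_t$ truncated at the levels $\pm3M_n$, and let $q=\frac1n\sum_{t<n}Q_t^\flat$. We claim that
\begin{equation}\label{profile}
\int_u^1(Tq-q)\le\mu+\frac{2\ell_n+K_1}n,\qquad u\in[u_-,u_+].
\end{equation}
Take $t<n$ and $y=Q_{t+1}(u)$, so that $|y|\le M_n$. By (\ref{ru}), for every nondecreasing $Q\in L^2(0,1)$,
$$\int_u^1(TQ-Q)\le(1-u)y+\E\big[(Q(U)+\xi-y)^+-Q(U)\one_{\{U>u\}}\big],$$
with equality for $Q=Q_t$. We compare the variable in square brackets for $Q=Q_t$ and for $Q=Q_t^\flat$.
\begin{itemize}
\item If $Q_t(U)>3M_n$, then $U>u$. The variable is at least $\xi-y$ for $Q_t$, and at most $\xi-y+(|\xi|-2M_n)^+$ for $Q_t^\flat$.
\item If $Q_t(U)<-3M_n$, then $U<u$. The variable is nonnegative for $Q_t$, and at most $(|\xi|-2M_n)^+$ for $Q_t^\flat$.
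\end{itemize}
In the remaining case the two values coincide. By (\ref{tails}),
$$\int_u^1(TQ_t^\flat-Q_t^\flat)\le\int_u^1(Q_{t+1}-Q_t)+\frac{K_1}n .$$
Average over $t<n$ and use the convexity of $Q\mapsto\int_u^1TQ$. Since $\int_u^1(Q_n-Q_0)\le n\mu+2\ell_n$ by (\ref{concave}), we obtain (\ref{profile}).

\emph{Step 4.} We apply the actual increments of the process to the profile $q$. Let $s\le t<n$. The variable
$$q(U_t)+\xi_{t+1}=Q_{t+1}(U_{t+1})-(Q_t-q)(U_t)$$
has quantile function $Tq$. Since $\varphi_{t+1}$ is nondecreasing, (\ref{hl}) with $U'=U_{t+1}$ gives
$$\langle\varphi_{t+1},Q_{t+1}\rangle-\langle\Pi_t\varphi_{t+1},Q_t-q\rangle\le\langle\varphi_{t+1},Tq\rangle .$$
Equivalently,
\begin{equation}\label{key}
\langle\varphi_{t+1},Q_{t+1}-q\rangle-\langle\varphi_t,Q_t-q\rangle\le\langle r_t,Q_t-q\rangle+\langle\varphi_{t+1},Tq-q\rangle .
\end{equation}
The last term is bounded by the right side of (\ref{profile}). Moreover $Q_t-q\le4M_n$ where $r_t>0$, and $Q_t-q\ge-4M_n$ where $r_t<0$. So $\langle r_t,Q_t-q\rangle\le4M_n\int|r_t|$.

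Let $s\le m\le n$. By (\ref{concave}),
$$\langle\varphi_m,Q_m\rangle\ge m\mu+\tfrac12S_m(u_*),\qquad\langle\varphi_s,Q_s\rangle\le s\mu+2\ell_s,\qquad|\langle\varphi_m-\varphi_s,q\rangle|\le2\delta M_n .$$
Sum (\ref{key}) over $s\le t<m$. The terms containing $\mu$ cancel. Using (\ref{small}) and $\delta\le d/400$, we get
$$\tfrac12S_m(u_*)\le2\ell_s+K_1+\Big(\frac1{100}+\frac1{100}+\frac{2m}n\Big)\ell_n .$$
Take $n=100j$ with $j\ge s$ and maximize over $m\le j$. This gives
$$\ell_j\le4\ell_s+2K_1+\frac2{25}\,\ell_{100j}.$$
Since $\ell_j\to\infty$, we have $\ell_{100j}\ge12\,\ell_j>0$ for all large $j$. Hence $\ell_{100^ij}\ge12^i\ell_j$ for all $i$. But Lemma \ref{spread} gives $\ell_{100^ij}=O(10^i)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The convergence is Proposition \ref{drift}, and $V$ is a tail variable. Let $A\in\mathcal T$. It is enough to show that $A\cap\Omega_c$ belongs to $\sigma(V)$ up to a null set, and that $A$ splits none of the countably many events $\{V=\lambda\}$ with $\lambda$ a speed.

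Take $G_1,\dots,G_m$ from Lemma \ref{layers}(ii). The intervals $[\inf_{G_i}V,\sup_{G_i}V]$ can overlap only at endpoints, and on $\Omega_c$ the variable $V$ a.s. avoids these finitely many values. Hence $A\cap\Omega_c$ differs from an event of $\sigma(V)$ by a set of probability at most $\varepsilon$. As $\varepsilon$ is arbitrary, the first assertion follows.

Under (C1), the second assertion follows from Lemma \ref{makecut} and Proposition \ref{nocut}. Assume (C2), and suppose that $A$ splits $\{V=\lambda\}$. Let $J=[u_1,u_2]$ be a compact subinterval of the flat with speed $\lambda$. By (\ref{range}) and the uniformity of the ranks, if $J$ is large enough then $\Prob(A,\,U_t\in J)$ and $\Prob(A^c,\,U_t\in J)$ are bounded away from $0$ for large $t$. Since $p_t(Y_t)\to\one_A$, the oscillation of $p_t\circ Q_t$ on $J$ tends to $1$.

On the other hand, integration by parts gives
$$\langle Q_t,v-b\rangle=\int(B-\check B)\,dQ_t\ \ge\ \min_J(B-\check B)\,\big(Q_t(u_2)-Q_t(u_1)\big).$$
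By (\ref{l2}) and (C2), there is $R$ such that $Q_t(u_2)-Q_t(u_1)\le R$ for infinitely many $t$. The overlap $\int\min\{g(u,z),g(u',z+a)\}\,dz$ is positive and continuous in $(u,u',a)\in J^2\times[-R,R]$, so it is at least some $\kappa>0$. At those times the oscillation of $p_t\circ Q_t$ on $J$ is therefore at most $1-\kappa$, a contradiction.
\end{proof}

\section{Specific copulas and long-run dependence}\label{consequences}

Condition (C1) holds for the Frank and Plackett copulas, and for the EFGM and Ali--Mikhail--Haq copulas with parameter in $(-1,1)$. It holds for any Bernstein copula mixed with the independence copula, and so for a uniformly dense set of copulas.

It also holds for the copulas with quadratic sections (Quesada-Molina and Rodr\'iguez-Lallena, 1995)
$$C(u,w)=uw-\chi(u)\,w(1-w),\qquad\chi\in C^2[0,1],\quad\chi(0)=\chi(1)=0,\quad\max|\chi'|<1 .$$
By Hoeffding's covariance formula, for any copula,
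\begin{equation}\label{hoef}
B(u)-uB(1)=\int_\R\big[uH(z)-C(u,H(z))\big]\,dz .
\end{equation}
In this example the right side is a positive multiple of $\chi(u)$. If $\chi\ge0$, then $(0,1)$ is a single flat and $B=\check B$ exactly on the zero set of $\chi$. This can be any closed subset of $[0,1]$ containing the endpoints. Proposition \ref{nocut} covers all these configurations.

Some of the most common copulas have unbounded densities, and fall under (C2) instead.

\begin{proposition}\label{families}
Assume \textup{(H)} and $h>0$ on $\R$. Then \textup{(C2)} holds for the gaussian copula with $0<|\rho|<1$, the Clayton copula with $\theta>0$ and the Gumbel copula with $\theta>1$.
\end{proposition}

\begin{proof}
Let $u$ vary in a compact subinterval of $(0,1)$. In the gaussian case, $\log c$ is a quadratic polynomial in the normal quantile $\Phi^{-1}(w)$. Its leading coefficient is a negative constant and the others are smooth in $u$, which gives regularity. In the Clayton case $c$ lies between two positive multiples of $w^\theta$. In the Gumbel case it lies between two positive multiples of $\min(y,1/y)^{\theta-1}$, where $y=-\log w$. In both cases $\partial_u\log c$ is bounded, and regularity follows.

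For all three families $\partial_uC(u,w)$ is strictly monotone in $u$, in a direction that does not depend on $w$. So $b$ is strictly monotone. If it increases there are no flats. If it decreases, $B$ is strictly concave and $B>\check B$ on $(0,1)$.
\end{proof}

For instance, consider the gaussian process of Gobbi and Mulinacci (2017) in the case $0<\rho<1$ that they leave aside. Here $V\sim N(0,\rho^2\sigma_\xi^2)$, where $\sigma_\xi^2$ is the variance of the increments. The rank converges a.s., and its limit generates $\mathcal T$.

In the rest of the section the assumptions are those of Theorem \ref{main}.

\subsection{Ranks and marginal distributions}

The flats are exactly the classes within which mobility never stops.

\begin{corollary}
Almost surely $\liminf U_t=\underline U$ and $\limsup U_t=\overline U$. Up to a null set, two independent copies of the process change order infinitely often if and only if they have the same asymptotic drift.
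\end{corollary}

\begin{proof}
On $\Omega_c$ the first claim is (\ref{range}). Let $\lambda$ be the speed of a flat $(u_1,u_2)$. By Theorem \ref{main}, on $\{V=\lambda\}$ the lower and upper limits of $U_t$ are a.s. constants $u_1'\ge u_1$ and $u_2'\le u_2$. The ranks are uniform, so $u_2-u_1=\Prob(V=\lambda)\le u_2'-u_1'$. This proves the first claim.

Paths with different drifts are eventually ordered, and two independent copies can a.s. share a drift only if it is a speed $\lambda$. The relation $\omega\prec\omega'$ is a tail event in each path when the other is fixed. By Theorem \ref{main} and Fubini's theorem, its indicator is a.s. constant on $\{V=\lambda\}^2$. By asymmetry the constant is $0$. Ties at times $t\ge1$ have probability zero, so the order changes infinitely often.
\end{proof}

The theorem also describes how the iterated $C$-convolution depends on the initial law. The result below requires no rescaling and no limit distribution. It may be compared with the $L^1$ stability of viscous shock profiles (Freist\"uhler and Serre, 1998), where a limiting profile does exist. The proof uses the formula for the derivative of a quantile from Gouri\'eroux et al. (2000), which we rederive.

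\begin{corollary}
Let $Q_t^0$ and $Q_t^1$ be the quantile functions obtained from two initial laws with finite variance. Then $Q_t^1-Q_t^0$ converges in $L^2(0,1)$ to a function that is constant on each flat. In particular, if \textup{(\ref{ned})} holds and the initial means agree, the quadratic Wasserstein distance $\|Q_t^1-Q_t^0\|$ tends to $0$.
\end{corollary}

\begin{proof}
Put $\Delta=Q_0^1-Q_0^0$ and $Q_t^a=T^t(Q_0^0+a\Delta)$ for $a\in[0,1]$. Each map $a\mapsto Q_t^a\in L^2(0,1)$ is Lipschitz with constant $\|\Delta\|$. For almost every $a\in(0,1)$ all these maps are therefore differentiable, with derivatives $\dot Q_t^a$. Fix such an $a$ and consider the process started from $Q_0^a$. By (\ref{hl}), the function
$$a'\mapsto\int_u^1Q_{t+1}^{a'}-\E\big[Q_t^{a'}(U_t)+\xi_{t+1};\,U_{t+1}>u\big]$$
is nonnegative and vanishes at $a'=a$. So its derivative there is zero for every $u$. This says that $\dot Q_{t+1}^a(U_{t+1})=\E[\dot Q_t^a(U_t)\mid U_{t+1}]$. By induction and the Markov property,
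$$\dot Q_t^a(U_t)=\E[\Delta(U_0)\mid\mathcal F_t^\infty],\qquad t\ge1 .$$
By Theorem \ref{main}, this reverse martingale converges in $L^2$ to a variable $\gamma_a(V)$. The variables $v(U_t)$ converge to $V$ in probability and have the same law as $V$. Approximating $\gamma_a$ by bounded continuous functions, we get $\gamma_a(v(U_t))\to\gamma_a(V)$ in $L^2$. Hence $\dot Q_t^a\to\gamma_a\circ v$ in $L^2(0,1)$. Dominated convergence in $Q_t^1-Q_t^0=\int_0^1\dot Q_t^a\,da$ gives the first claim.

Under (\ref{ned}) the function $\check B$ is linear. The limit is then a constant, equal to $\int_0^1(Q_t^1-Q_t^0)=\int_0^1\Delta$.
\end{proof}

\subsection{$\beta$-coefficients and the zero--one law}

For two $\sigma$-fields let
$$\tilde\beta(\mathcal A,\mathcal B)=\sup\frac12\sum_{i,j}|\Prob(A_i\cap B_j)-\Prob(A_i)\Prob(B_j)|,$$
where $\{A_i\}\subset\mathcal A$ and $\{B_j\}\subset\mathcal B$ range over finite partitions. The process is $\beta$-mixing when $\tilde\beta(\mathcal F_0^t,\mathcal F_{t+k}^\infty)\to0$ as $k\to\infty$, uniformly in $t$. The ordinary random walk has this convergence for each $t$, but not uniformly. We now compute the limit for each $t$.

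\begin{corollary}
For every $t\ge0$,
$$\lim_{k\to\infty}\tilde\beta(\mathcal F_0^t,\mathcal F_{t+k}^\infty)=\tilde\beta(\mathcal F_0^t,\sigma(V)).$$
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] every tail event has probability $0$ or $1$;
\item[(ii)] $\tilde\beta(\mathcal F_0^t,\mathcal F_{t+k}^\infty)\to0$ as $k\to\infty$, for every $t$;
\item[(iii)] $\int_\R[C(u,H(z))-uH(z)]\,dz\le0$ for all $u\in(0,1)$, that is, \textup{(\ref{ned})} holds.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\pi(y,y')$ be the conditional density of $Y_{t+1}$ given $Y_t=y$. By the Markov property, the joint law of $(Y_0,\dots,Y_t)$ and $(Y_j)_{j>t}$ has the density
$$\gamma(\omega,\omega')=\frac{\pi(Y_t(\omega),Y_{t+1}(\omega'))}{f_{t+1}(Y_{t+1}(\omega'))}$$
with respect to the product of the two laws. The coefficient $\tilde\beta$ is the total variation distance between the joint law and the product law. So, for $\mathcal B=\mathcal F_{t+k}^\infty$ with $k\ge1$, and for $\mathcal B=\sigma(V)$,
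$$\tilde\beta(\mathcal F_0^t,\mathcal B)=\frac12\int\E\,\big|\E[\gamma(\omega,\cdot)\mid\mathcal B]-1\big|\ \Prob(d\omega).$$
The first claim follows from the reverse martingale theorem, Theorem \ref{main} and dominated convergence.

Thus (ii) holds if and only if $V$ is independent of every $\mathcal F_0^t$, that is, if and only if $V$ is a.s. constant. By Theorem \ref{main} this is equivalent to (i). Finally, $V$ is a.s. constant if and only if $\check B$ is linear, which means $B(u)\ge uB(1)$ for all $u$. By (\ref{hoef}) this is (iii).
\end{proof}

\section{Concluding remarks}\label{conclusion}

Under the assumptions of Theorem \ref{main}, the only permanent memory of a convolution-based Markov process is its asymptotic drift. The law of the drift is obtained from $C$ and $H$ by taking one convex minorant, so the iterated $C$-convolutions never have to be computed. Condition (\ref{ned}) marks the exact boundary between transitory and permanent shocks. Under (C1), all the borderline cases lie on the transitory side.

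Condition (H) excludes increments with polynomial tails. We use it to stop paths from jumping over one another, to obtain monotonicity near a cut, and to control the truncation in Proposition \ref{nocut}. We do not know whether finite variance would suffice. Nor does the theorem cover unbounded copula densities when $B$ touches $\check B$ inside a flat. An example is the Student copula with zero correlation and symmetric increments.

\end{document}
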